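# Stable Submodular Optimization Over Streams with Declared Lifespans

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stream with inhomogeneous decays, every element declares its lifespan on arrival. We ask what this information is worth when changing the selected set is costly. An online algorithm must keep at most $k$ active elements of high monotone submodular utility, and its number of changes is compared with that of the most stable schedule in hindsight. If lifespans are not declared, the optimal competitive ratio is known to be $\Theta(\log n)$ for $n$ active elements, and deterministic algorithms have ratio $\Omega(n)$. We show that with declared lifespans it is $\Theta(\log\log\min\{k,\rho\})$, where $\rho$ is the ratio of the longest lifespan to the shortest. In particular, it is constant for sliding windows and never depends on $n$. Our algorithm, StableSelect, is deterministic, runs in polynomial time, and is $(1/2-\epsilon)$-approximate. The matching lower bound holds for randomized algorithms with any constant approximation factor. For general lifespans, a deterministic algorithm with factor $1/2+\epsilon$ has competitive ratio at least $\epsilon k-1/2$.

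## 1 Introduction

Many applications keep a small, representative selection of current data, and measure its quality by a submodular function. Zhao et al. (2019) studied this task when each element has its own lifespan, given to the algorithm on arrival. Their algorithms use lifespans to save oracle calls and memory.

Lifespans have a second use. Replacing a selected element disturbs users and triggers downstream work, and an algorithm that knows when elements expire can try to choose ones that last. How close can it come to the fewest changes possible on the given stream?

Without lifespans, the answer is known. Buchbinder, Naor, and Wajc (2025) give a randomized algorithm whose number of changes is within a factor $O(\log n)$ of the offline optimum. They show that this is optimal even for $k=1$, and that deterministic algorithms lose a factor $\Omega(n)$. Their hard instance deletes identical elements in an unpredictable order, and it becomes trivial once lifespans are declared. To our knowledge, the case of declared lifespans has not been studied, and $O(\log n)$ is the best bound available for it.

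**Motivating Example.** A news page can cover the day's topics with one digest that expires in an hour, ten articles that last a day, or a hundred that last a month. If a better story is about to arrive, the hundred insertions are wasted. If none arrives, replacing the digest every hour is wasteful too. Algorithms built for speed do not weigh these options. For instance, take $k=1$ and a sliding window of $W$ equally valuable elements. BasicStreaming of Zhao et al. selects the oldest active element and changes it at every step, although one change every $W$ steps suffices.

**Overview of Our Approach.** We split the solution into a *core*, which handles the cardinality constraint by swapping, and a small *buffer*. The buffer learns how large a marginal gain it should insist on when looking for long-lived elements. Only logarithmically many scales of gain are relevant at once, and learning costs the logarithm of that number. The obstacle is that an element's gain moves between scales as other elements come and go. We overcome it by showing that elements can be given *fixed* prices that are valid throughout their lives.

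Our contributions are the following.

- We give a deterministic $(1/2-\epsilon)$-approximate algorithm with competitive ratio $O(\log\log\min\{k,\rho\})$.
- We prove a matching lower bound for randomized algorithms. Thus homogeneous decay costs a constant factor, and unrestricted inhomogeneous decay costs $\Theta(\log\log k)$.
- We show that, for general lifespans, deterministic algorithms cannot improve the factor $1/2$ without a competitive ratio linear in $k$.

## 2 Problem Statement

**Data Stream.** Time runs over $1,\dots,T$, with $T$ unknown, and finitely many elements arrive at each step. Element $v$ arrives at time $t_v$ and declares a lifespan $l_v\ge1$. It is *active* at times $t_v\le t<d_v:=t_v+l_v$. We say that $u$ *outlives* $v$ if $d_u\ge d_v$. Let $\mathcal S_t$ be the set of active elements, and $n=\max_t|\mathcal S_t|$. For a fixed set $X$ of stream elements, write $X_t=X\cap\mathcal S_t$.

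**Inhomogeneity.** All lifespans lie in a known range $[W,\rho W]$, with $W$ an integer. If no bound is known, take $W=1$ and $\rho=\infty$. Sliding windows have $\rho=1$. So do insertion-only streams, for which we allow $W=\infty$. Put $\mu=\min\{k,\rho\}$.

**Utility.** We have oracle access to a monotone submodular function $f$ with $f(\emptyset)=0$. Write $f(A\mid B)=f(A\cup B)-f(B)$, and
$$\mathrm{OPT}_t=\max\{f(S):S\subseteq\mathcal S_t,\ |S|\le k\}.$$

**Stable Selection.** Following Buchbinder, Naor, and Wajc, each step comes with a *demand* $D_t$. We assume that
$$\beta\,\mathrm{OPT}_t\le D_t\le \mathrm{OPT}_t$$
for a known constant $\beta\in(0,1]$. For example, $D_t$ may be $\mathrm{OPT}_t$, or 90% of the value found by Greedy.

A *schedule* is a sequence $S_t\subseteq\mathcal S_t$ with $|S_t|\le k$. Its *recourse* is $\sum_t|S_t\setminus S_{t-1}|$, where $S_0=\emptyset$. Let $R^*$ be the least recourse of a schedule $(O_t)$ with $f(O_t)\ge D_t$ for all $t$. An online algorithm is *$\alpha$-approximate* if $f(S_t)\ge\alpha D_t$ for all $t$. It has *competitive ratio* $C$ if its recourse is at most $CR^*$. For randomized algorithms, both conditions are taken in expectation.

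*Remark.* Counting removals too changes recourse by at most a factor 2. Like HistApprox of Zhao et al., our algorithm stores $\mathcal S_t$. Throughout, we fix $\epsilon\in(0,1/2)$ and put $\delta=\epsilon\beta/50$. We write $\log$ for the base 2 logarithm.

## 3 Algorithms

We build the algorithm in three steps. The proofs follow the references.

### 3.1 Warm-up: The Allocate Procedure

A *token* is an element together with a positive *label*. A *ledger* $Q$ is a multiset of tokens, initially empty. We also write $Q$ for the set of elements that hold its tokens, and $\|Q\|$ for the sum of its labels. Tokens disappear when their elements expire. They are created only by the following procedure.

> **Algorithm 1: Allocate**(ledger $Q$, list of labels)
>
> 1. Sort the list in nondecreasing order.
> 2. Scan the active elements $v$ in nonincreasing order of $d_v$. Remove from the list its longest prefix with sum at most $f(v\mid Q)$, and add these labels to $Q$ as tokens of $v$.
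> 3. Discard the labels that remain.

**Analysis.** Labels never overstate utility, and they go to long-lived elements whenever such elements are useful.

**Lemma 1.**

(a) *We always have $\|Q\|\le f(Q)$, even if tokens are removed arbitrarily.*

(b) *Consider a run of Allocate that starts from $Q$. Fix $\sigma>0$, and let $\tau_1\le\dots\le\tau_p$ be the listed labels that are at most $\sigma$. There is a set $Q^\circ\supseteq Q$ with*
$$f(Q^\circ\mid Q)\le2(\tau_2+\dots+\tau_p)$$
*and the following property. If $o$ is active, $0<\tau\le\sigma$, and $f(o\mid Q^\circ)\ge\tau$, then every listed copy of $\tau$ goes to an element that outlives $o$. For $p\le1$ we can take $Q^\circ=Q$.*

### 3.2 StableSelect: Handling the Budget

**Basic Idea.** Over a short period, the optimal schedule consists of a large stable part and a small changing part $X$. The core catches up with the stable part after $O(k)$ swaps, using the threshold $D_t/2k$ of SieveStreaming. The buffer only has to compete with $X$, so it needs few slots.

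A *buffer* is an online procedure that holds a set $P$ of active elements, initially empty. It adds elements only when called, and loses them only through expiry. It may be called several times in a step, but only when $f(P)<D_t$. A call at time $t$ is *$X$-needy* if $f(X_t\mid P)\ge\epsilon D_t/2$ at its start.

**Definition 1.** Let $\lambda\ge1$ be an integer and $a\ge1$. A *$(\lambda,a)$-buffer* satisfies the following for every sequence of $m$ calls.

- **B1.** It adds at most $\lambda m$ elements.
- **B2.** For every $X$ with $|X|\le k$, at most $a|X|+\delta m$ calls are $X$-needy.

**Algorithm Description.** The core is a ledger $A$ with at most $k'=k-\lfloor\epsilon k\rfloor$ tokens. If $k\ge2\lambda/\epsilon$, let $\ell=\lambda$ and $h=\lfloor\epsilon k/\lambda\rfloor$. Otherwise let $\ell=1$, omit step 3, and keep $P=\emptyset$.

> **Algorithm 2: StableSelect**, at time $t$
>
> While $f(A\cup P)<(1/2-\epsilon)D_t$, perform a *round*:
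>
> 1. Run Allocate on $A$ with $\ell$ copies of $D_t/2k$.
> 2. While $A$ has more than $k'$ tokens, evict one with the smallest label.
> 3. Call the buffer. If this was its $h$-th call, replace it by a new, empty buffer.
>
> Output $S_t=A\cup P$.

**Analysis.** By B1, $|P|\le\lambda h\le\epsilon k$, so $|S_t|\le k$.

**Theorem 1.** *With a $(\lambda,a)$-buffer, StableSelect performs $O(k/(\epsilon\beta))$ rounds per step, is $(1/2-\epsilon)$-approximate, and has competitive ratio $O(a\lambda/(\epsilon^3\beta^2))$.*

### 3.3 ScaleBuffer: Learning the Right Scale

**Basic Idea.** A large label asks for a valuable element, which may expire soon. A small label can be given to a longer-lived element, but many such labels are needed. Suppose there are $O(K)$ plausible scales of label. Trying all of them in each call would cost $O(K)$ insertions.

Instead, a *fast* ledger tries only the $O(\log K)$ largest scales in each call. A *slow* ledger tries all plausible scales about once every $K/\log K$ calls, and favors a scale in proportion to the value it currently holds there. When $\rho<k$, a third kind of ledger reduces the number of plausible scales from $O(\log k)$ to $O(\log\rho)$.

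**Algorithm Description.** Let
$$c=\delta^{-4},\qquad K=\lceil\log(c\mu)\rceil,\qquad b=\lceil K/\log K\rceil.$$
For $j\in\mathbb Z$, let $J_j$ be the set of the $3K$ powers of two in $[2^{(j-1)K},2^{(j+2)K})$. Cut time into *blocks* of $W$ steps. The *cell* of a call at time $t$ is the pair consisting of the block of $t$ and $\lfloor\log D_t\rfloor$.

The set $P$ is the union of a fast ledger $F$, slow ledgers $Q_j$, and one ledger $G_\Gamma$ for each cell $\Gamma$. Ledgers are created when first used.

> **Algorithm 3: ScaleBuffer**, one call at time $t$
>
> 1. If $k\le\rho$, let $z=D_t$. Otherwise, suppose this is the $i$-th call in its cell $\Gamma$. Let $z=D_t/i$, and run Allocate on $G_\Gamma$ with the single label $cz$.
> 2. Run Allocate on $F$ with one copy of each power of two in $(\delta D_t/2K,\ \delta D_t]$.
> 3. The *class* of this call is $j=\lfloor(\log z)/K\rfloor$. At every $b$-th call of class $j$, run Allocate on $Q_j$ with
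> $$q_\tau=1+\lfloor Kn_\tau\tau/\|Q_j\|\rfloor$$
> copies of each $\tau\in J_j$. Here $n_\tau$ counts the tokens of $Q_j$ labeled $\tau$, and $q_\tau=1$ if $Q_j$ is empty.

**Analysis.** We want to charge the cost of learning to elements of $X$, each at only a constant number of scales. The next lemma makes this possible. Its prices are used only in the analysis.

**Lemma 2 (fixed prices).** *For every set $X$ of stream elements there are prices $w_o\ge0$, $o\in X$, such that for every time $t$ and every set $P$,*
$$\sum_{o\in X_t}w_o\le2f(X_t)\qquad\text{and}\qquad f(X_t\mid P)\le\sum_{o\in X_t}\min\{w_o,\ f(o\mid P)\}.$$

At a single time, the marginal gains in any order would serve as prices. The point is that one price vector serves all times, and loses only a factor 2.

**Theorem 2.** *ScaleBuffer is a $(\lambda,a)$-buffer with $\lambda=\lceil5\log K\rceil+3$ and $a=O(\log^3(1/\delta)/(\delta\beta))$.*

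A round runs Allocate at most four times, and so makes $O(n)$ oracle calls. Theorems 1 and 2 therefore give our main result.

**Theorem 3.** *StableSelect with ScaleBuffer is deterministic and $(1/2-\epsilon)$-approximate, and makes $O(nk/(\epsilon\beta))$ oracle calls per step. Its competitive ratio is at most*
$$\mathrm{poly}(1/\epsilon,1/\beta)\cdot\log\log\bigl(4\min\{k,\rho\}\bigr).$$

*Remark.* The recourse bound has no additive term. The ratio does not depend on $n$, on $T$, or on how much $\mathrm{OPT}_t$ fluctuates. We have not optimized the polynomial factor.

## 4 Lower Bounds

**The Competitive Ratio.** For fixed $\epsilon$ and $\beta$, Theorem 3 is optimal in both $k$ and $\rho$.

**Theorem 4.** *For sufficiently large $\mu=\min\{k,\rho\}$ and every $\alpha\in(0,1]$, every randomized $\alpha$-approximate algorithm has competitive ratio $\Omega(\alpha\log\log\mu)$. This holds even when $D_t=\mathrm{OPT}_t=1$ for all $t$.*

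The instance is a multi-level version of the motivating example. It adapts the hard distribution of Meyerson (2005) for the parking permit problem.

**The Approximation Factor.** Just above $1/2$, the deterministic competitive ratio jumps from $\log\log k$ to linear in $k$.

**Theorem 5.** *If $\rho\ge k$, every deterministic $(1/2+\epsilon)$-approximate algorithm has competitive ratio at least $\epsilon k-1/2$. This holds even for a coverage function with $D_t=\mathrm{OPT}_t$.*

The proof repeats an attack of Dütting et al. (2024) at every step. Neither lower bound restricts the algorithm's running time.

## 5 Related Work

**Competitive Recourse.** Bhattacharya et al. (2023) introduced this measure. Buchbinder, Naor, and Wajc (2025) applied it to submodular maximization, and Feldman et al. (2026) treat further constraints. The algorithm of Buchbinder, Naor, and Wajc has expected approximation factor $1-1/e-\epsilon$, and allows changing objectives and arbitrarily small demands. Ours has factor $1/2-\epsilon$, and needs declared lifespans, a fixed objective, and demands comparable to the optimum. In return it is deterministic, and its competitive ratio is independent of $n$. Their lower bounds show that this is impossible without declared lifespans.

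**Consistent Submodular Maximization.** Dütting et al. (2024; 2025; 2026) bound the number of changes per update, and Balkanski et al. (2026) do so when all future arrivals are known. Those bounds allow the total recourse to grow with the number of updates even when $R^*$ is small. Ours is relative to $R^*$, but does not bound the changes in a single step.

**Online Leasing.** For $K$ types of parking permit, Meyerson (2005) obtained competitive ratios $\Theta(K)$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones. Our quotas $q_\tau$ follow the multiplicative rule of his fractional algorithm. A permit's usefulness does not depend on which other permits exist, whereas an element's marginal gain depends on the other elements. Lemma 2 bridges this difference. It extends to submodular functions the folklore fact that a minimal cover by intervals covers no point three times.

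**Streaming Models.** Zhao et al. (2019) generalize the insertion-only and sliding-window settings of Badanidiyuru et al. (2014) and Epasto et al. (2017). Blank et al. (2025) study memory under declared expirations, and Peng and Rubinstein (2023) study update time under a known deletion order. Our core combines the threshold of Badanidiyuru et al. with weight-based swapping in the style of Chakrabarti and Kale (2015). Scanning from the latest expiry to the earliest also appears in the backward pass of Epasto et al.

## 6 Conclusion

Declared lifespans reduce the optimal competitive ratio for stable selection from $\Theta(\log n)$ to $\Theta(\log\log\min\{k,\rho\})$, and remove the need for randomization. For general lifespans, $1/2$ is the best deterministic approximation factor at this level of stability. We leave open the best randomized factor and the extension to matroid constraints.

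## Proof of Lemma 1

(a) Order the elements of $Q$ by the last moment at which they received labels. At that moment an element $v$ had positive gain, so it held no token. All its predecessors in the order were then in the ledger. By submodularity, the labels of $v$ sum to at most its gain over its predecessors. These gains sum to $f(Q)$.

(b) Let $Q^\circ$ consist of $Q$ and those elements that receive labels, all of them among the first $p-1$ of the list. An element that receives exactly $\tau_i,\dots,\tau_j$, with $j<p$, has gain less than
$$\tau_i+\dots+\tau_{j+1}\le2(\tau_{i+1}+\dots+\tau_{j+1}).$$
Summing gives the bound on $f(Q^\circ\mid Q)$.

Suppose a copy of $\tau$ is still listed after the turn of $o$. Then so is the $p$-th label, and the current ledger is contained in $Q^\circ$. Since $f(o\mid Q^\circ)>0$, we have $o\notin Q^\circ$, so $o$ received nothing. But its gain was at least $f(o\mid Q^\circ)\ge\tau$, enough for the first remaining label. This is a contradiction. Hence every copy of $\tau$ goes to $o$ or to an element scanned before it. ∎

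## Proof of Theorem 1

Fix an optimal schedule $(O_t)$ and an interval $I$ of times. Choose $C\subseteq\bigcap_{t\in I}O_t$, and let $X=\bigcup_{t\in I}O_t\setminus C$. Put $\kappa=5/(\epsilon\beta)=1/(10\delta)$. Consider $m$ consecutive rounds in $I$. Let $m_0$ count those that are $X$-needy, meaning that they start with $f(X_t\mid P)\ge\epsilon D_t/2$. We claim that
$$m\le\kappa\,(k/\ell+m_0).\tag{1}$$

Let $g=f(C)$. Call a token of $A$ *durable* if its element has $d_v>\max I$. Let $\Psi$ be the sum of $\min\{\text{label},\,g/k\}$ over durable tokens. Between rounds, $0\le\Psi\le g$, and expirations within $I$ do not affect $\Psi$. A round evicts at most $\ell$ tokens, so it lowers $\Psi$ by at most $\ell g/k$.

Consider a round at time $t$ that is not needy, and put $\theta=D_t/2k$. Since $\ell-1\le\epsilon k/2$, Lemma 1(b) gives a set $A^\circ$ with $f(A^\circ\mid A)\le\epsilon D_t/2$. With $A$ and $P$ taken at the start of the round,
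$$D_t\le f(C\cup X_t)\le f(A\cup P)+f(A^\circ\mid A)+f(C\mid A^\circ)+f(X_t\mid P).$$
It follows that $f(C\mid A^\circ)>D_t/2$. So some $o\in C$ has $f(o\mid A^\circ)\ge\theta$, and all $\ell$ labels become durable tokens. Also $D_t/2<g\le D_t/\beta$, so $g>0$ and $\beta g/2k\le\theta<g/k$.

At each eviction, at least $k'+1-\ell\ge(1-3\epsilon/2)k$ tokens predate the round. By Lemma 1(a), their labels sum to less than $(1-2\epsilon)k\theta$. The evicted label is thus at most
$$\frac{1-2\epsilon}{1-3\epsilon/2}\,\theta\le(1-\epsilon/2)\theta.$$
So the round raises $\Psi$ by at least $\ell\epsilon\theta/2\ge(\epsilon\beta/4)\,\ell g/k$. Therefore $(m-m_0)\epsilon\beta/4\le k/\ell+m_0$, which gives (1).

Taking $I=\{t\}$ and $C=O_t$ in (1) shows that each step has at most $\kappa k/\ell$ rounds. So the loop terminates, and the approximation factor follows from its condition. It remains to bound the recourse.

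**If $k<2\lambda/\epsilon$.** There are at most $2R^*$ maximal intervals on which $O_t$ is constant and nonempty, and no rounds occur outside them. By (1), each has at most $\kappa k$ rounds. A round inserts at most one element, so the recourse is at most $4\kappa\lambda R^*/\epsilon$.

**If $k\ge2\lambda/\epsilon$.** By B1, the recourse is at most $2\lambda$ times the number of rounds. Let $r=h/(4\kappa a)\le k$, and suppose $|X|\le r$. By B2, each buffer receives at most $ar+\delta h\le h/(2\kappa)$ needy calls before it is replaced. The $m$ rounds use at most $m/h+2$ buffers, so $m_0\le(m+2h)/(2\kappa)$. Now (1) gives
$$m\le2\kappa k/\lambda+2h\le3\kappa k/\lambda.\tag{2}$$

Suppose $R^*\le r$. Take $I=[1,T]$ and $C=\emptyset$, so that $|X|\le R^*$. Every round is needy, because a round that is not needy forces $g>0$. Hence the first buffer is never replaced. By B2, $m\le aR^*+\delta m$, and so $m\le2aR^*$.

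Suppose $R^*>r$. Cut time greedily into maximal intervals $I$ with $|\bigcup_IO_t\setminus\bigcap_IO_t|\le r$. For every interval but the last, more than $r$ elements enter or leave the optimal schedule in the transitions $t\to t+1$ with $t\in I$. So there are at most $2R^*/r+1\le3R^*/r$ intervals. By (2) and $h\ge\epsilon k/2\lambda$, the total number of rounds is at most $72\kappa^2aR^*/\epsilon$. ∎

## Proof of Lemma 2

Write $w(Z)=\sum_{o\in Z}w_o$. Choose $w$ to minimize $w(X)$ subject to
$$w(Z)\ge f(X_t)-f(X_t\setminus Z)\qquad\text{for all }t\text{ and all }Z\subseteq X_t.\tag{3}$$
These constraints force $w\ge0$, and $w_o=f(\{o\})$ satisfies them. So a minimizer exists.

For the second inequality of the lemma, let $Z=\{o\in X_t:w_o\le f(o\mid P)\}$. Submodularity and (3) give
$$f(X_t\mid P)\le f(X_t\setminus Z\mid P)+f(Z\mid X_t\setminus Z)\le\sum_{o\in X_t\setminus Z}f(o\mid P)+w(Z).$$

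We turn to the first inequality. The right side of (3) is supermodular in $Z$. Hence the sets for which (3) is tight at time $s$ are closed under union. Let $U_s$ be the largest one. Every $o\in X$ lies in some $U_s$, since otherwise $w_o$ could be lowered. For $Z\subseteq U_s$, subtracting (3) for $U_s\setminus Z$ from the equality for $U_s$ yields
$$w(Z)\le f(Z\mid X_s\setminus U_s).\tag{4}$$

Fix $t$. For $s\ge t$, let $Z_s$ consist of the $o\in X_t$ for which $s$ is the first time at or after $t$ with $o\in U_s$. If $s'>s$, the elements of $Z_{s'}$ are active at $t$ and $s'$, and hence at $s$. Thus $Z_{s'}\subseteq X_s\setminus U_s$. By (4) and submodularity,
$$\sum_{s\ge t}w(Z_s)\le\sum_{s\ge t}f\Bigl(Z_s\Bigm|\bigcup_{s'>s}Z_{s'}\Bigr)\le f(X_t).$$
The same argument with time reversed covers the elements of $X_t$ that lie in some $U_s$ with $s\le t$. Adding the two bounds gives $w(X_t)\le2f(X_t)$. ∎

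## Proof of Theorem 2

Steps 1 and 2 use at most $\log K+3$ labels per call. Step 3 uses at most $4K$ labels once every $b$ calls of a class. This proves B1.

For B2, fix a sequence of $m$ calls and a set $X$ with $|X|\le k$. Take prices from Lemma 2. Since $f(X_t)\le\mathrm{OPT}_t$,
$$w(X_t)\le2D_t/\beta\qquad\text{for all }t.\tag{5}$$
The *marks* of $o$ are the powers of two in $[\delta\beta w_o/4,\ w_o]$. Each element has at most $B=O(\log(1/\delta))$ marks.

We first prove a lemma that applies to both the fast and the slow ledgers.

**Lemma 3.** *Let $Y\subseteq X$ and $H\ge1$, and let $Q$ be a ledger that loses tokens only through expiry. For a run of Allocate on $Q$, let $n_\tau$ count the tokens labeled $\tau$ beforehand, and let $q_\tau$ count the listed copies of $\tau$. Call the run* useful for time $s$ *if there are a set $E\subseteq Y_s$ of elements active during the run, and a mark $\tau_o$ of each $o\in E$, such that:*

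- **U1.** *$\sum_{o\in E}\tau_o\ge\delta D_s/2>0$, and $\|Q\|\le D_s$ beforehand.*
- **U2.** *For each $o\in E$ and $\tau=\tau_o$, we have $H\tau\le D_s$ and $q_\tau\ge\max\{1,\,Hn_\tau\tau/D_s\}$, and all $q_\tau$ copies go to elements that outlive $o$.*

*If distinct runs, taken in order, are useful for nondecreasing times, then their number is $O\bigl(B|Y|\ln(H/\delta)/(\delta\beta H)\bigr)$.*

*Proof.* Let $M=2+8/\delta$. For $Z\subseteq Y$, let $N_\tau$ count the elements of $Z$ with mark $\tau$. Let $n_\tau(o)$ count the tokens labeled $\tau$ that $Q$ has ever issued to elements outliving $o$. With $\ln^+x=\max\{0,\ln x\}$, define
$$\Phi=\sum_{o\in Z}\ \sum_{\text{marks }\tau\text{ of }o}\ln^+\frac{MN_\tau}{n_\tau(o)+N_\tau/H}.$$

Issuing tokens does not increase $\Phi$, and neither does removing an element from $Z$. Now add an element to $Z$. For each of its marks $\tau$, this creates a term of size at most $\ln(MH)$, and raises each of the $N_\tau$ existing terms for $\tau$ by at most $\ln(1+1/N_\tau)$. So $\Phi$ rises by at most $B(1+\ln(MH))$.

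Start with $Z=\emptyset$, and change $Z$ to $Y_s$ just before each of the given runs, where $s$ is its time. Each element is added at most once, because its life is an interval. The total increase of $\Phi$ is therefore $O(B|Y|\ln(H/\delta))$. It suffices to show that a useful run lowers $\Phi$ by at least $\delta\beta H/24$.

Write $D=D_s$. Discard from $E$ the elements whose mark $\tau=\tau_o$ has $n_\tau>4N_\tau/\delta$. Their marks $\tau_o$ sum to at most $\delta\|Q\|/4\le\delta D/4$, so the remaining marks sum to at least $\delta D/4$.

Take a remaining $o$ and $\tau=\tau_o$. As $o$ is active, every token counted by $n_\tau(o)$ is still in $Q$, so $n_\tau(o)\le n_\tau$. The term of $(o,\tau)$ is thus at least $\ln2$. Moreover, $N_\tau\tau\le2D/\beta$ by (5). Together with U2, this gives
$$n_\tau(o)+N_\tau/H\le\frac{3q_\tau D}{\beta H\tau}.$$
The run adds $q_\tau$ to this denominator, and so multiplies it by at least $1+x$, where $x=\beta H\tau/3D\le1$. The term falls by at least $\ln(1+x)\ge x/2$. Summing over $o$ proves the lemma. ∎

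**Setting up a needy call.** Split the calls of each class into *periods* of $b$ consecutive calls of that class. A complete period ends with a run of Allocate on the slow ledger of the class.

Consider an $X$-needy call at time $s$, with parameter $z$ and class $j$. Write $D=D_s$, and let $P$ be the buffer at the start of the call. We apply Lemma 1(b) twice.

- For step 2 of this call, with $\sigma=\delta D$, we get $F^\circ$ with $f(F^\circ\mid F)\le4\delta D$.
- For the run on $Q_j$ that ends this period, with $\sigma=\delta D/K$, we get $Q^\circ$ with $f(Q^\circ\mid Q_j)\le8\delta D$. The ledger $Q_j$ only shrinks until that run, so $Q_j\subseteq P$ when the run starts. If the period is incomplete, take $Q^\circ=\emptyset$.

Let $P^\circ=P\cup F^\circ\cup Q^\circ$, so that $f(P^\circ\mid P)\le12\delta D$. Define the *mass* of $o\in X_s$ as $u_o=\min\{w_o,f(o\mid P^\circ)\}$. Since $\epsilon/2=25\delta/\beta$, Lemma 2 gives
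$$\sum_{o\in X_s}u_o\ge f(X_s\mid P)-12\delta D\ge13\delta D/\beta.\tag{6}$$

**Masses outside the plausible range.** We claim that all but $O(B|X|)+\delta m$ needy calls satisfy
$$\sum_{u_o<\delta z/\mu}u_o\le5\delta D/\beta\qquad\text{and}\qquad\sum_{u_o\ge cz}u_o\le\delta D.\tag{7}$$
If $k\le\rho$, then $z=D$ and $\mu=k$. The first sum is then at most $\delta D$, and the second is empty by (5).

Now let $\rho<k$, so that $\mu=\rho$. Let $U$ be a nonempty set of times in one block. Lifespans are at least $W$, so an element active at some time in $U$ is active at $\min U$ or at $\max U$. By (5),
$$w\Bigl(\bigcup_{t\in U}X_t\Bigr)\le\frac4\beta\max_{t\in U}D_t.\tag{8}$$
Fix a cell $\Gamma$ with $m_\Gamma$ calls. Their demands lie in $[\Delta,2\Delta)$ for a power of two $\Delta$.

*The first bound.* Let $Y^\Gamma$ consist of the elements of $X$ that are active at some call of $\Gamma$, but at no time $t$ of its block with $D_t<\delta\Delta$. At a call of $\Gamma$, the elements outside $Y^\Gamma$ have total mass at most $4\delta D/\beta$, by (8). At the $i$-th call, with $i>|Y^\Gamma|/\rho$, the elements of $Y^\Gamma$ contribute at most $|Y^\Gamma|\,\delta D/(i\rho)\le\delta D$ to the first sum. So the first bound fails for at most $|Y^\Gamma|/\rho$ calls of $\Gamma$.

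The life of an element $o$ meets at most $3\rho$ blocks. Let $D_{\min}$ be the least demand during its life in one such block. If $o\in Y^\Gamma$ for a cell of that block, then $D_{\min}/2<\Delta\le D_{\min}/\delta$. This leaves $O(B)$ cells per block. Hence $\sum_\Gamma|Y^\Gamma|/\rho=O(B|X|)$.

*The second bound.* At each call of $\Gamma$ where this bound fails, charge $cz\,w_o$ to every $o$ with $u_o\ge cz$. The call charges at least $(c\Delta/m_\Gamma)\,\delta\Delta$ in total.

A charged element $o$ has $f(o\mid G_\Gamma)\ge cz$. By Lemma 1(b), the label $cz$ goes to an element that outlives $o$. At the last call of $\Gamma$ that charges $o$, the labels of all earlier such calls are therefore still in $G_\Gamma$. They sum to at most $f(P)<2\Delta$. The last label is at most $f(\{o\})\le2\Delta/\beta$. So $o$ is charged at most $4\Delta w_o/\beta$.

By (8), the charged elements have total price at most $8\Delta/\beta$. The second bound thus fails for at most $32m_\Gamma/(c\delta\beta^2)\le\delta m_\Gamma$ calls of $\Gamma$. This proves the claim.

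**The remaining calls.** Consider a needy call that satisfies (7). Call $o\in X_s$ *regular* if $u_o\ge\delta w_o$ and $\delta z/\mu\le u_o<cz$. By (5), the elements with $u_o<\delta w_o$ have total mass at most $2\delta D/\beta$. By (6) and (7), the regular elements have total mass at least $5\delta D$.

Call a regular element *heavy* if $u_o>\delta D/K$, and *light* otherwise. There are two cases.

**Case 1: the heavy elements have total mass at least $\delta D$.** For heavy $o$, let $\tau_o$ be the largest power of two not exceeding $\min\{u_o,\delta D\}$. This label is listed in step 2. It is a mark of $o$, because $\delta w_o\le u_o\le w_o$ and $\delta D\ge\delta\beta w_o/2$. Also $\sum\tau_o\ge\delta D/2$, $f(o\mid F^\circ)\ge\tau_o$, and $\|F\|\le f(P)<D$.

By Lemma 1(b), the run on $F$ is useful for $s$, with $Y=X$ and $H=1$. By Lemma 3, there are $O(B^2|X|/(\delta\beta))$ calls in Case 1.

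**Case 2: otherwise, the light elements have total mass at least $4\delta D$.** There are then at least $4K$ light elements. For each, let $\tau_o$ be the largest power of two not exceeding $u_o$. This is a mark of $o$. It lies in $J_j$, because
$$2^{-K}z\le\delta z/2\mu<\tau_o<cz\le2^Kz.$$
Let $X^j$ be the set of elements of $X$ with a mark in $J_j$. Each power of two lies in three of the sets $J_j$, so $\sum_j|X^j|\le3B|X|$.

From each period of class $j$ that contains a call in Case 2, choose one such call. These periods are of three kinds.

1. *The period is incomplete.* There is at most one such period, and if it exists then $1\le|X^j|/K$.
2. *At least $K$ light elements of the chosen call have expired by the end of the period.* Each element expires once, so there are at most $|X^j|/K$ such periods.
3. *Neither holds.* Let $E$ be the set of light elements still active at the end of the period. Their mass is at least $3\delta D$, so $\sum_{o\in E}\tau_o\ge\delta D/2$. Before the run on $Q_j$ we have $\|Q_j\|\le f(P)<D$, and hence $q_\tau\ge\max\{1,Kn_\tau\tau/D\}$. Each $o\in E$ has $\tau_o\le\delta D/K$ and $f(o\mid Q^\circ)\ge\tau_o$. By Lemma 1(b), the run is useful for $s$, with $Y=X^j$ and $H=K$.

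By Lemma 3, the three kinds together number $O\bigl(B|X^j|\ln(K/\delta)/(\delta\beta K)\bigr)$. A period has at most $b\le2K/\log K$ calls. Multiplying by $b$ and summing over $j$, we get $O(B^3|X|/(\delta\beta))$ calls in Case 2. This proves B2. ∎

## Proof of Theorem 4

Let $N$ be the largest integer with $(2N)^N\le\mu$, so that $\log N=\Theta(\log\log\mu)$. Let $u=N^N$. The time steps are the $u$ leaves of a complete $N$-ary tree of height $N$, from left to right.

The root is *busy*. Each busy internal node independently draws $G\in\{1,\dots,N\}$ with $\Pr[G\ge g]=2^{1-g}$ for $g\le N$, and its first $G$ children are busy. All other nodes are idle.

At its first leaf, a busy node of height $i$ releases a *batch* of $u2^i$ elements, each with weight $1/(u2^i)$ and lifespan $N^i$. An idle leaf releases one element with weight 1 and lifespan 1. Let $f(S)$ be the minimum of 1 and the total weight of $S$. Batches have at most $k$ elements, and lifespans lie in $[1,\rho]$. Set $D_t=\mathrm{OPT}_t=1$.

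**Online recourse.** The expected number of busy leaves is $2^N(1-2^{-N})^N\ge2^{N-1}$. Hence
$$\mathbb E\sum_{t\text{ busy}}f(S_t)\ge\alpha2^{N-1}.$$

Condition on the stream and the algorithm's choices up to a busy leaf $t$. Each ancestor of $t$ has, in expectation, at most one further busy child. So the ancestor of height $i$ has, in expectation, at most $1+\sum_{l=1}^i2^{l-1}=2^i$ busy leaves from $t$ on.

Only batch elements are active at busy leaves. From the first busy leaf at which such an element is selected, its weight contributes at most $1/u$ in expectation to the sum above. The expected recourse is therefore at least $\alpha u2^{N-1}$.

**Offline recourse.** Choose busy nodes with disjoint subtrees that cover all busy leaves. Select the batch of each chosen node throughout its subtree, and use the weight-one elements at all other times. For a busy node of height $i$, write the least total batch size that covers its busy leaves as $u2^iY_i$. Then $R^*\le u2^NY_N+u$, where
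$$Y_0=1,\qquad Y_i=\min\Bigl\{1,\ \tfrac12\sum_{g=1}^GY_{i-1}^{(g)}\Bigr\},$$
and the $Y^{(g)}_{i-1}$ are independent copies of $Y_{i-1}$.

Let $y_i=\mathbb EY_i$. Using $\min\{1,x\}=x-(x-1)^+$, the bound $\mathbb EG\le2$, and Jensen's inequality conditional on $G$, we get
$$y_i\le y_{i-1}-\mathbb E\,(Gy_{i-1}/2-1)^+.$$
Put $g_0=\lfloor\log N\rfloor$. Whenever $y_{i-1}\ge4/g_0$, the subtracted term is at least $\Pr[G\ge g_0]\ge2/N$. The sequence $y_i$ is nonincreasing and nonnegative, and starts at 1. Hence $y_N<4/g_0$, and $\mathbb ER^*\le5u2^N/g_0$.

The competitive ratio is thus at least $\alpha g_0/10=\Omega(\alpha\log\log\mu)$. ∎

## Proof of Theorem 5

Elements are subsets of a universe of $k(k+1)$ points, and $f$ is the size of their union. Let $T=k$. All singletons arrive at time 1, with lifespan $k$. At each time $t$, one more element arrives, with lifespan 1. It is a set of $k$ points that contains the point of every long-lived singleton in $S_{t-1}$. Then $D_t=\mathrm{OPT}_t=2k-1$.

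By construction, $f(S_t)\le k+|S_t\setminus S_{t-1}|$. At every step the algorithm must therefore insert at least
$$(1/2+\epsilon)(2k-1)-k\ge2\epsilon k-1$$
elements.

The short-lived sets cover at most $k^2$ points in total. An offline schedule can keep $k-1$ singletons outside their union, and add the current short-lived set at each step. So $R^*\le2k$, and the competitive ratio is at least $k(2\epsilon k-1)/(2k)=\epsilon k-1/2$. ∎
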